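# Rebated Steiner Trees for the Two-level Network Design Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Two-level Network Design (TLND) problem asks for a cheapest spanning network in which the primary nodes are interconnected by the more expensive of two facility types. For proportional primary and secondary costs, Balakrishnan, Magnanti and Mirchandani showed that a Steiner tree heuristic with worst-case ratio $\rho<2$ yields a TLND heuristic with ratio $4/(4-\rho)$. We improve this bound for every $\rho<2$, assuming that the Steiner heuristic has ratio $\rho$ on arbitrary networks. Our method calls that heuristic once, on an auxiliary network whose costs include rebates for the secondary facilities that a primary tree makes unnecessary. For proportional costs and any fixed $\varepsilon>0$, its ratio is at most $(1+\varepsilon)\rho$ if $\rho\ge e/(e-1)$, and at most $1.177(1+\varepsilon)\rho$ for all $\rho$. With the recent 1.288-approximation for Steiner trees, the polynomial-time guarantee for proportional costs falls from 1.475 to 1.336. If the cost ratios vary but do not exceed $R$, the method has ratio at most $(1+\varepsilon)\max\{\rho,\ \rho+1-\rho/R\}$, compared with the earlier bound of $\rho+1$.

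**Keywords:** Network design, Steiner trees, worst-case analysis of heuristics

## 1. Introduction

This paper concerns the worst-case performance of heuristics for the **Two-level Network Design (TLND)** problem. Each node of an undirected network is either *primary* or *secondary*, and each edge can carry a primary facility or a cheaper secondary facility. A design must connect all the nodes, and must join the primary nodes by primary facilities alone. The two facility types might be fiber and copper cables, highways and rural roads, or high and low voltage lines. The model contains the Steiner tree problem and the Hierarchical Network Design problem of Current, ReVelle and Cohon [1986].

Balakrishnan, Magnanti and Mirchandani [1991, 1994] analyzed a composite heuristic that chooses between two designs. The first is a minimum spanning tree made entirely of primary facilities. The second is a $\rho$-approximate Steiner tree on the primary nodes, completed by secondary facilities. If all edges have the same primary-to-secondary cost ratio, their Theorem 2 (in the 1991 numbering) bounds the performance ratio by $4/(4-\rho)$ for $\rho<2$ and by $\rho$ for $\rho\ge2$. For arbitrary costs, their Theorem 3 gives $\rho+1$.

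Later work carried this analysis to general overlay problems (Balakrishnan, Magnanti and Mirchandani [1996]) and to more levels (Mirchandani [1996]). Charikar, Naor and Schieber [2004], Karpinski et al. [2005] and Ahmed et al. [2019] treat a more general proportional-cost model whose lowest level need not span the network; their two-level bounds are larger than $4/(4-\rho)$. To our knowledge, published progress on the proportional TLND problem has come only through the value of $\rho$. Byrka et al. [2013] obtained $\rho=\ln4+\varepsilon$. Hajiaghayi and Hajiaghayi [2026] went slightly below $\ln 4$, and Li et al. [2026] obtained $\rho=1.288$. The last value gives a TLND guarantee of about 1.475.

The composite heuristic chooses its Steiner tree without regard to the secondary costs that the tree saves. It is natural to subtract these savings from the edge costs, and Duin and Volgenant [1991] proposed a heuristic that modifies weights using bottleneck lengths. The obstacle to a worst-case analysis is that savings do not add. A tree that visits a group of nodes many times saves the cost of attaching that group only once.

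We therefore grant only partial rebates. They are calibrated so that a tree that collects too much in a group of nodes has already paid enough to upgrade the entire group to primary facilities. This is a rent-or-buy argument, and the constant $e/(e-1)$ that it produces is familiar from randomized ski rental (Karlin et al. [1994]). We also use two standard tools: the component decomposition of Borchers and Du [1997] and the recursion of Dreyfus and Wagner [1972].

For proportional costs, and up to a factor $1+\varepsilon$, the resulting heuristic has three properties.

- It improves on $4/(4-\rho)$ for every $\rho<2$.
- It matches the Steiner ratio $\rho$ as soon as $\rho\ge e/(e-1)\approx1.582$, rather than $\rho\ge2$.
- With $\rho=1.288$, it has a ratio below 1.336.

For $\rho<e/(e-1)$, our bound still exceeds $\rho$ for some cost ratios. Since we apply the Steiner heuristic to an auxiliary network, its guarantee must hold on all networks. The running time is polynomial for fixed $\varepsilon$, with an exponent that grows as $\varepsilon$ decreases.

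Section 2 expresses secondary costs in terms of the clusters formed by Kruskal's algorithm, and Section 3 describes the heuristic. Section 4 derives the bound for proportional costs, shows that it is tight for our heuristic when $\rho=1$, and then treats bounded cost ratios. Section 5 concludes.

## 2. Modeling the Secondary Costs

### 2.1 Notation

Let $G=(N,E)$ be a connected network with primary node set $P$. Edge $\{i,j\}$ has rational primary and secondary costs $a_{ij}$ and $b_{ij}$. We write $a(F)$ and $b(F)$ for the total costs of an edge set $F$, and $Z^*$ for the optimal value. To handle both cost structures together, we assume that
$$r\,b_{ij}\le a_{ij}\le R\,b_{ij}\qquad\text{for all }\{i,j\}\in E,$$
with rational $1\le r\le R$. **Proportional costs** are the case $r=R$.

An edge with $b_{ij}=0$ also has $a_{ij}=0$ and can be contracted, so we take all costs to be positive. We also assume that $R>1$, $|P|\ge2$ and $P\ne N$, since otherwise the problem reduces to a minimum spanning tree computation.

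### 2.2 Clusters

Run Kruskal's algorithm with the secondary costs, breaking ties arbitrarily, and let $M$ be the resulting tree. A *cluster* is the node set of a component that appears during the algorithm. Any two clusters are nested or disjoint. A cluster with more than one node is the union of two smaller clusters, its *children*. The edges of $M$ within a cluster $C$ form a spanning tree $M[C]$ of $C$.

A cluster is *free* if it contains no primary node. Let $\mathcal F$ be the family of free clusters. Every cluster contained in a free cluster is free. For $C\in\mathcal F$, define:

- $d_C$, the secondary cost of the edge that merges $C$ with another cluster;
- the *lifetime* $\ell_C\ge0$, equal to $d_C$ minus the secondary cost of the edge that created $C$ (for a singleton, $\ell_C=d_C$);
- the *weight* $W_C=\sum_{D\subseteq C}\ell_D$, where the sum is over clusters $D$.

Every edge with exactly one end in $C$ has secondary cost at least $d_C$, since the algorithm would otherwise have enlarged $C$ earlier. Induction on the children of $C$ gives
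$$W_C=b(M[C])+d_C>0. \tag{2.1}$$

An arc $(i,j)$, that is, an edge with a direction, *enters* $C$ if $j\in C$ and $i\notin C$. The clusters entered by an arc form a chain starting at $\{j\}$, and their lifetimes telescope. Hence, for each free cluster $C$ that $(i,j)$ enters,
$$\sum_{D\subseteq C:\ (i,j)\text{ enters }D}\ell_D=d_C\le b_{ij}. \tag{2.2}$$

For $S\supseteq P$, the *optimal secondary completion* of $S$ is a minimum spanning tree, under the secondary costs, of the network obtained by contracting $S$. Let $m(S)$ be its cost. The following representation is standard.

**Lemma 1:** *For every $S\supseteq P$,*
$$m(S)=\sum_{D\in\mathcal F:\ D\cap S=\emptyset}\ell_D .$$

**Proof:** Take $\lambda>0$ different from every secondary cost, and consider the subgraph of $G$ formed by the edges cheaper than $\lambda$. The completion has one edge costing more than $\lambda$ for each component of this subgraph that misses $S$. These components are the free clusters $D$ with $D\cap S=\emptyset$ and $d_D-\ell_D<\lambda<d_D$. Integrating their number over $\lambda$ gives the formula. ◆

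We write $m=m(P)=\sum_{D\in\mathcal F}\ell_D>0$.

## 3. The Rebated Steiner Tree Heuristic

### 3.1 Rebated Costs

For each free cluster $C$, define a discount factor $\alpha_C\in(0,1]$ and a *rebate* $\pi_C\ge0$ by
$$\alpha_C=\frac{(R-1)W_C}{(R-1)W_C+\ell_C},\qquad 
\pi_C=r\,\ell_C\Big(1-\prod_{C'\in\mathcal F:\ C'\supseteq C}\alpha_{C'}\Big). \tag{3.1}$$
The *rebated cost* of arc $(i,j)$ is
$$c_{ij}=a_{ij}-\sum_{C\in\mathcal F:\ (i,j)\text{ enters }C}\pi_C .$$
By (2.2) and $a_{ij}\ge r b_{ij}$, all rebated costs are positive. They are rational numbers of polynomial size.

We need a second description of the total rebate. Given nonnegative numbers $k_C$ for $C\in\mathcal F$, which will count entering arcs, define from the singletons upward
$$t_C=\sum_{D\subseteq C}\ell_Dk_D,\qquad 
u_C=\alpha_C\Big(r\ell_Ck_C+\sum_{D\text{ child of }C}u_D\Big),\qquad 
\theta_C=\frac{u_C}{(R-1)W_C}. \tag{3.2}$$
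Informally, $u_C$ is what the arcs pay within $C$ after rebates, and $\theta_C$ compares this payment with the price of upgrading $C$.

**Lemma 2:** *For every $C\in\mathcal F$,*
$$r\,t_C-u_C=\sum_{D\subseteq C}\ell_D\theta_D. \tag{3.3}$$
*Moreover, if $\mathcal F_{\max}$ is the family of maximal free clusters, then*
$$\sum_{D\in\mathcal F}\pi_Dk_D=\sum_{C\in\mathcal F_{\max}}(r\,t_C-u_C)=\sum_{D\in\mathcal F}\ell_D\theta_D. \tag{3.4}$$

**Proof:** Since $u_C/\alpha_C=u_C+\ell_C\theta_C$, the recursion (3.2) reads
$$u_C+\ell_C\theta_C=r\ell_Ck_C+\sum_{D\text{ child of }C}u_D .$$
Adding these equations over all clusters contained in a given cluster proves (3.3). Unrolling the recursion instead gives
$$u_C=r\sum_{D\subseteq C}\ell_Dk_D\prod_{D\subseteq C'\subseteq C}\alpha_{C'} .$$
For $C\in\mathcal F_{\max}$, this says that $r\,t_C-u_C=\sum_{D\subseteq C}\pi_Dk_D$. Summing over $\mathcal F_{\max}$ proves (3.4). ◆

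### 3.2 The Auxiliary Network

Rebated costs depend on direction, whereas the Steiner heuristic needs an undirected network. We remove the directions by making copies.

Fix $\varepsilon>0$ and let $h=2^{\lceil1/\varepsilon\rceil}$. For every $Q\subseteq P$ with $2\le|Q|\le h$, compute an arborescence $A_Q$ in $G$ that contains $Q$ and has minimum rebated cost. Its root may be any node.

For fixed $h$, this takes polynomial time. Let $f(v,Q)$ be the least cost of an arborescence rooted at $v$ that contains $Q$. Then $f(v,\{i\})$ is a shortest path distance, and for $|Q|\ge2$ the Dreyfus–Wagner recursion applies:
$$f(v,Q)=\min_{j\in N,\ \emptyset\ne Q'\subsetneq Q}\{f(v,\{j\})+f(j,Q')+f(j,Q\setminus Q')\}.$$

To form the *auxiliary network* $G'$, take disjoint copies of all the $A_Q$, and identify all copies of the same primary node. Regard each arc as an undirected edge whose cost is the rebated cost of that arc. The terminals of $G'$ are the nodes of $P$.

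Each edge of $G'$ thus comes from a particular arc of $G$. Each copy of a secondary node lies in just one arborescence. Consequently:

> **(∗)** When the edges of $G'$ are given their original directions, at most one arc points to any copy of a secondary node.

### 3.3 Statement of the Heuristic

The **Rebated Steiner Tree (RST) heuristic** has four steps.

1. Apply the Steiner heuristic to $G'$. Let $H$ be the resulting tree, with the original directions restored.
2. For $C\in\mathcal F$, let $k_C$ be the number of arcs of $H$ whose originals enter $C$. Compute $\theta_C$ from (3.2). Let $\mathcal U$ consist of the maximal clusters among those with $\theta_C>1$; these clusters are pairwise disjoint.
3. For each $C\in\mathcal U$, call the components of the subgraph of $H$ induced by the copies of nodes of $C$ the *pieces* of $C$. Contract every piece to a node. While two nodes of the current tree represent the same $C\in\mathcal U$, delete the first edge of the path between them and identify the two nodes.
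4. Install primary facilities on the originals of the remaining edges, and on $M[C]$ for every $C\in\mathcal U$. Add the optimal secondary completion, and discard redundant edges.

Apart from the one call in Step 1, the heuristic takes polynomial time for fixed $\varepsilon$. Let $Z_{RST}$ be the cost of its solution, and let $\omega$ be the worst-case value of $Z_{RST}/Z^*$.

## 4. Worst-case Analysis of the RST Heuristic

We assume throughout that the Steiner heuristic has worst-case ratio $\rho\ge1$ on arbitrary networks. Put $q=R/(R-1)$.

### 4.1 Lower Bound on $Z^*$

In an optimal design, let $T$ be a spanning tree of the primary component that contains $P$. Direct $T$ away from a primary node, and let $V(T)$ be its node set. Define
$$x=\frac{m(V(T))}{m}\in[0,1],\qquad \Delta=a(T)-r\,m(1-x).$$

By Lemma 1, the free clusters that meet $T$ have total lifetime $m(1-x)$. None of them contains the root, so $T$ enters each of them. By (2.2), $b(T)\ge m(1-x)$, and therefore $\Delta\ge0$. The other edges of the design cost at least $m(V(T))$. Thus
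$$Z^*\ \ge\ \Delta+m\,\{r(1-x)+x\}. \tag{4.1}$$

### 4.2 Upper Bounds on the Heuristic Solution

We first show that the rebates are small enough for the heuristic to recover all of them.

**Lemma 3:** *The RST heuristic produces a feasible design with $Z_{RST}\le c(H)+m$.*

**Proof:** For $C\in\mathcal U$, let $n_C$ be the number of pieces of $C$, and let $I_C$ be the set of edges in these pieces. Since $\theta_C>0$, some arc of $H$ points to a copy of a node of $C$, so $n_C\ge1$.

A piece is a tree whose nodes are copies of secondary nodes. It has one edge fewer than it has nodes, so by (∗) at most one arc of $H$ enters it. By (2.2), an arc entering $C$ contributes $d_C$ to $t_C$, and an arc of $I_C$ contributes at most its secondary cost. No other arc contributes. Hence
$$t_C\le b(I_C)+n_Cd_C. \tag{4.2}$$

Each operation in Step 3 turns a tree into a tree. The step performs $n_C-1$ identifications for $C$, and each deletes a different edge. Such an edge has exactly one end in $C$, because all edges with both ends in $C$ have been contracted. Its secondary cost is therefore at least $d_C$. By (4.2), the edges contracted or deleted for $C$ have total primary cost at least
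$$r\{b(I_C)+(n_C-1)d_C\}\ \ge\ r(t_C-d_C).$$

Let $S$ consist of the originals of the nodes of $H$ and all nodes of the clusters in $\mathcal U$. Then $S\supseteq P$. The primary facilities of Step 4 connect $S$, since Step 3 ends with a tree and each $M[C]$ connects $C$. So the design is feasible. By (2.1) and $r\le R$, its primary facilities cost at most
$$a(H)+\sum_{C\in\mathcal U}\{R\,b(M[C])+r\,d_C-r\,t_C\}\ \le\ a(H)+\sum_{C\in\mathcal U}(R\,W_C-r\,t_C).$$
For $C\in\mathcal U$ we have $(R-1)W_C<u_C$. Equation (3.3) then gives
$$R\,W_C-r\,t_C\ \le\ W_C+u_C-r\,t_C=\sum_{D\subseteq C}\ell_D(1-\theta_D). \tag{4.3}$$

Now let $\mathcal F'$ be the family of free clusters that are contained in no member of $\mathcal U$. Every $D\in\mathcal F'$ has $\theta_D\le1$, by the choice of $\mathcal U$. A free cluster that misses $S$ belongs to $\mathcal F'$ and has $\theta_D=0$, because no arc of $H$ points into it. By Lemma 1,
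$$m(S)\le\sum_{D\in\mathcal F'}\ell_D(1-\theta_D). \tag{4.4}$$
Combining (4.3) and (4.4), and then applying (3.4), we obtain
$$Z_{RST}\le a(H)+\sum_{D\in\mathcal F}\ell_D(1-\theta_D)=a(H)-\sum_{D\in\mathcal F}\pi_Dk_D+m=c(H)+m.\quad◆$$

We next show that the optimal tree $T$ nevertheless earns a substantial rebate.

**Lemma 4:** $\ c(T)\le\Delta+r(1-1/R)\,m\,(1-x^q)$.

**Proof:** Apply (3.2) with $k_C=1$ if $C$ meets $T$, and $k_C=0$ otherwise. The rebates are nonnegative, and $T$ enters every free cluster that it meets. Hence (3.4) gives
$$c(T)\le a(T)-\sum_{C\in\mathcal F_{\max}}(r\,t_C-u_C)=\Delta+\sum_{C\in\mathcal F_{\max}}u_C. \tag{4.5}$$

Let $B_C=W_C-t_C$ be the total lifetime of the clusters within $C$ that miss $T$, and let
$$z_C=(R-1)W_C-(R/r)\,u_C .$$
We prove by induction that
$$z_C\ \ge\ (R-1)\,W_C\,(B_C/W_C)^q. \tag{4.6}$$

If $C$ misses $T$, then $u_C=0$ and $B_C=W_C$, so equality holds. If $C$ is a singleton on $T$, then $W_C=\ell_C$ and $\alpha_C=(R-1)/R$. In this case $z_C=0=B_C$.

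Otherwise $C$ meets $T$ and has two children. Their weights add up to $W'=W_C-\ell_C>0$, and their $B$-values add up to $B_C$. Let $z'$ be the sum of their $z$-values. From (3.2),
$$\frac{R\,u_C}{r\,\alpha_C}=R\ell_C+(R-1)W'-z'=(R-1)W_C+\ell_C-z'=\frac{(R-1)W_C}{\alpha_C}-z',$$
and so
$$z_C=\alpha_C\,z'. \tag{4.7}$$
The induction hypothesis and the convexity of $y\mapsto y^q$ give $z'\ge(R-1)W'(B_C/W')^q$. Since $q-1=1/(R-1)$, Bernoulli's inequality gives
$$\Big(\frac{W'}{W_C}\Big)^{-(q-1)}=\Big(1-\frac{\ell_C}{W_C}\Big)^{-(q-1)}\ \ge\ 1+\frac{\ell_C}{(R-1)W_C}=\frac1{\alpha_C}.$$
Thus $\alpha_C\ge(W'/W_C)^{q-1}$. Substituting both estimates into (4.7) proves (4.6).

Over $\mathcal F_{\max}$, the weights add up to $m$ and the $B$-values add up to $xm$. Convexity and (4.6) therefore give $\sum_{\mathcal F_{\max}} z_C\ge(R-1)\,m\,x^q$. Equivalently,
$$\sum_{C\in\mathcal F_{\max}}u_C\le r(1-1/R)\,m\,(1-x^q).$$
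The lemma follows from (4.5). ◆

It remains to compare $H$ with $T$. We use the theorem of Borchers and Du [1997], applied to a network that is itself a tree.

> Let $T$ be a tree with positive edge costs $c$, let $P\subseteq V(T)$ with $|P|\ge2$, and let $h\ge2$. There are sets $Q_1,\dots,Q_n\subseteq P$, each with between 2 and $h$ elements, and subtrees $T_i$ of $T$ containing $Q_i$, such that the hypergraph $(P,\{Q_i\})$ is connected and $\sum_i c(T_i)\le(1+1/\lfloor\log_2h\rfloor)\,c(T)$.

Give each edge of $T$ its rebated cost in the direction away from the root. Every subtree $T_i$ is then an arborescence, so $c(A_{Q_i})\le c(T_i)$. The copies of the $A_{Q_i}$ connect all the terminals of $G'$. Hence $c(H)\le(1+\varepsilon)\rho\,c(T)$, and Lemmas 3 and 4 yield
$$Z_{RST}\le(1+\varepsilon)\Big[\rho\Delta+m\,\{1+\rho\,r(1-1/R)(1-x^q)\}\Big].$$
Dividing by (4.1) and using $\Delta\ge0$, we obtain
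$$\omega\le(1+\varepsilon)\max\left\{\rho,\ \max_{0\le x\le1}\frac{1+\rho\,r(1-1/R)(1-x^q)}{r(1-x)+x}\right\}. \tag{4.8}$$
If $|P|\le h$, we can use the single arborescence $A_P$ in this argument, and the factor $1+\varepsilon$ disappears.

### 4.3 Worst-case Performance Ratio with Proportional Costs

For $R=r$, the inner maximum in (4.8) becomes
$$\Omega(r,\rho)=\max_{0\le x\le1}\frac{1+\rho(r-1)\big(1-x^{r/(r-1)}\big)}{1+(r-1)(1-x)} .$$
Let $y=(r-1)\big(x-x^{r/(r-1)}\big)$. The numerator of this fraction equals $\rho$ times the denominator plus $1-\rho+\rho y$. So, for $\delta\ge0$, we have $\Omega(r,\rho)\le(1+\delta)\rho$ if and only if
$$y-\delta(r-1)(1-x)-\delta\ \le\ 1-1/\rho\qquad\text{for all }x\in[0,1]. \tag{4.9}$$

For $\delta=0$, the left-hand side is concave in $x$. It is largest at $x=(1-1/r)^{r-1}$, where it equals $(1-1/r)^r$. This quantity increases with $r$, equals $1/4$ at $r=2$, and tends to $1/e$.

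For a bound that is independent of $r$, define
$$\zeta=\sqrt{2\delta},\qquad \tau=\tfrac12\big(\sqrt{\zeta^2+4}-\zeta\big),\qquad K(\delta)=e^{-\tau^2/2}(\tau+\zeta)-\zeta .$$

**Claim:** *For all $r>1$, $\delta\ge0$ and $x\in[0,1]$, we have $y-\delta(r-1)(1-x)\le K(\delta)^2$.*

**Proof:** See Appendix 1.

Together with (4.8) and (4.9), these observations prove our main result.

**Theorem 1:** *Suppose that every edge has the same primary-to-secondary cost ratio $r>1$, and that the Steiner heuristic has worst-case ratio $\rho$ on arbitrary networks. For every fixed $\varepsilon>0$, the RST heuristic satisfies*
$$\omega\le(1+\varepsilon)\max\{\rho,\ \Omega(r,\rho)\}.$$
*In particular:*

*(i) $\omega\le(1+\varepsilon)\rho$ whenever $\rho\ge1/\{1-(1-1/r)^r\}$. This condition holds for all $r$ if $\rho\ge e/(e-1)$, and for all $r\le2$ if $\rho\ge4/3$.*

*(ii) $\omega\le(1+\varepsilon)(1+\delta)\rho$ for all $r$, whenever $\delta\ge0$ satisfies $K(\delta)^2-\delta\le1-1/\rho$.*

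The following values verify the condition in (ii). Each row applies to the stated value of $\rho$ and to all larger values.

| $\rho$ | $\delta$ | $K(\delta)\le$ | $K(\delta)^2-\delta\le$ | $1-1/\rho\ge$ |
|---|---|---|---|---|
| 1 | 0.177 | 0.4203 | 0 | 0 |
| 1.2 | 0.067 | 0.4815 | 0.1649 | 0.1666 |
| 1.288 | 0.037 | 0.5102 | 0.2234 | 0.2236 |
| $\ln4$ | 0.0155 | 0.5419 | 0.2782 | 0.2786 |

Li et al. [2026, Theorem 1.1] give a deterministic polynomial-time 1.288-approximation algorithm for the Steiner tree problem in undirected graphs with positive edge costs. Since $1.037\times1.288<1.3357$, a small fixed $\varepsilon$ gives the following consequence.

**Corollary:** *The TLND problem with proportional costs has a deterministic polynomial-time 1.336-approximation algorithm.*

### 4.4 Worst-case Example

We now show that, for $\rho=1$ and every $r>1$, the RST heuristic comes arbitrarily close to the ratio $\Omega(r,1)$. The maximum defining $\Omega(r,1)$ is attained in the open interval $(0,1)$. Fix a rational $x$ in this interval and a large integer $g$. Let $\eta=(1-x)/g$ and $\lambda_j=\eta(2^j-1)$. All edge costs below are secondary costs.

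A block of level 0 is a *hub* node with a pendant path of $g^2$ edges, each costing $x/g^2<\eta$. A block of level $j$ consists of two blocks of level $j-1$, with an edge of cost $\lambda_j$ from the last hub of one to the first hub of the other. Take one block of level $g-1$. Join its first hub to primary node 1 and its last hub to primary node 2, by edges of cost $\lambda_g$. Let $T$ be the path from 1 to 2 through the hubs.

Each block of level $j$ is a free cluster of weight $2^j\{x+(j+1)\eta\}$. For $j\ge1$, its lifetime is $2^j\eta$. Thus
$$m=2^{g-1},\qquad m(V(T))=xm,\qquad b(T)=(1-x)m+\lambda_g,\qquad \lambda_g<2\eta m .$$

The path $T$ enters each free cluster that it meets exactly once, so (4.5) holds with equality. The clusters strictly inside a level 0 block, other than singletons, have lifetime zero. Applying (4.7) repeatedly, we find that the largest block has
$$z=(r-1)\,x\,m\prod_{j=0}^{g-1}\alpha_j ,$$
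where $\alpha_j$ is the discount factor of a level $j$ block. As $g\to\infty$, we have $\alpha_0\to1$, and for $j\ge1$,
$$\frac1{\alpha_j}=1+\frac{\eta}{(r-1)\{x+(j+1)\eta\}} .$$
The product therefore tends to $\exp\{-\frac1{r-1}\int_x^1 ds/s\}=x^{1/(r-1)}$. It follows that
$$c(T)/m\to(r-1)\big(1-x^{r/(r-1)}\big).$$
No arborescence containing both primary nodes is cheaper than $T$. Indeed, it must contain the edges of $T$, and in any such arborescence these edges enter each cluster at most once.

Finally, add an edge $\{1,2\}$ whose primary cost is slightly less than $c(T)$. For large $g$, its secondary cost exceeds $\lambda_g$, so the free clusters do not change. The heuristic selects this edge, and its solution costs arbitrarily close to $c(T)+m$. On the other hand, $Z^*\le r\,b(T)+xm$. As $g\to\infty$, the quotient of these two quantities tends to the fraction that defines $\Omega(r,1)$.

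For example, $\Omega(2,1)=4-2\sqrt2>1.171$. So the constant 1.177 is nearly the best possible for this heuristic.

### 4.5 TLND with Varying Primary-to-Secondary Cost Ratios

Balakrishnan et al. [1991, Section 4.5] suggested that their analysis might extend to cost ratios that lie in a given range. Inequality (4.8) is a bound of this kind for the RST heuristic. It takes a simple form when only an upper limit is known.

**Theorem 2:** *Suppose that $b_{ij}\le a_{ij}\le R\,b_{ij}$ for all edges, with $R>1$, and that the Steiner heuristic has worst-case ratio $\rho$ on arbitrary networks. For every fixed $\varepsilon>0$, the RST heuristic satisfies*
$$\omega\le(1+\varepsilon)\max\{\rho,\ \rho+1-\rho/R\}.$$

**Proof:** Set $r=1$ in (4.8). The denominator equals 1, and the numerator is largest at $x=0$. ◆

A minimum spanning tree made of primary facilities has ratio at most $R$, so the earlier heuristics guarantee $\min\{R,\rho+1\}$. For every finite $R>\rho$ and sufficiently small $\varepsilon$, Theorem 2 improves on both terms.

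### 4.6 Summary of Worst-case Results

The table compares the guarantees for proportional costs, taken over all values of $r$. The last column omits the factor $1+\varepsilon$.

**Worst-case performance bounds for proportional costs**

| Steiner ratio $\rho$ | Composite heuristic, $4/(4-\rho)$ | RST heuristic |
|---|---|---|
| 1 | 1.333 | 1.177 |
| 1.2 | 1.429 | 1.281 |
| **1.288** | **1.475** | **1.336** |
| $\ln4$ | 1.530 | 1.408 |
| $e/(e-1)\le\rho<2$ | at least 1.654 | $\rho$ |

The improvement also holds between the tabulated values. The earlier bound is $\rho$ times $4/\{\rho(4-\rho)\}$, and this factor decreases on $[1,2]$. It exceeds 1.19 on $[1,1.2]$, exceeds 1.10 on $[1.2,\ln4]$, exceeds 1.04 on $[\ln4,\,e/(e-1)]$, and exceeds 1 for all $\rho<2$. On these four ranges, Theorem 1 gives the factors 1.177, 1.067, 1.0155 and 1, respectively.

## 5. Conclusion

We have shown that a single Steiner tree computation with rebated costs gives better TLND guarantees than choosing between a Steiner tree and a spanning tree. For proportional costs and $\rho=1.288$, it removes about three quarters of the gap between the earlier bound and $\rho$.

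Some gap remains, and the Steiner ratio is the limit of any further improvement. Given a Steiner instance with positive costs $b$, choose $r\ge b(M)/(\varepsilon\min b_{ij})$. The secondary facilities then contribute at most a fraction $\varepsilon$ of the optimal TLND cost. Hence a TLND heuristic with ratio $\omega$ for all $r$ yields a Steiner heuristic with ratio $(1+\varepsilon)\omega$. We leave open whether the proportional TLND problem can be approximated within $(1+\varepsilon)\rho$ for all $r$ when $\rho<e/(e-1)$.

## Appendix 1

### Proof of the Claim in Section 4.3

If $x=0$ or $x=1$, then $y=0$ and there is nothing to prove. Otherwise put
$$\nu=r-1,\qquad v=\ln(1/x),\qquad \gamma=\delta(1-x)/2 .$$
Since $1-e^{-s}\le2s/(2+s)$ for $s\ge0$,
$$y-\delta\nu(1-x)=\nu x\,(1-e^{-v/\nu})-2\nu\gamma\ \le\ \frac{2\nu v x}{2\nu+v}-2\nu\gamma .$$
If $\gamma\ge x$, the right-hand side is at most zero. Suppose that $\gamma<x$, and let $\sigma=2\nu+v$. By the arithmetic-geometric mean inequality, the right-hand side satisfies
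$$vx+v\gamma-\Big(\frac{v^2x}{\sigma}+\gamma\sigma\Big)\ \le\ v\big(\sqrt x-\sqrt\gamma\big)^2 .$$

The Cauchy–Schwarz inequality gives
$$v(1-x)=\int_x^1\frac{ds}{s}\int_x^1ds\ \ge\ \Big(\int_x^1\frac{ds}{\sqrt s}\Big)^2=4\big(1-\sqrt x\big)^2 .$$
Hence $\sqrt{v\gamma}\ge\zeta(1-\sqrt x)$. Writing $w=\sqrt v$, so that $\sqrt x=e^{-w^2/2}$, we obtain
$$0<\sqrt v\,\big(\sqrt x-\sqrt\gamma\big)\ \le\ e^{-w^2/2}(w+\zeta)-\zeta .$$
The derivative of the last expression with respect to $w$ has the sign of $1-w(w+\zeta)$. Its maximum over $w\ge0$ is therefore attained at $w=\tau$, and equals $K(\delta)$. Squaring completes the proof. ◆
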